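# An Inertial Viscosity Method of Tseng Type for Possibly Inconsistent Inclusion Problems and Its Application to Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in(A+B)x$ in a real Hilbert space, with $A$ monotone and Lipschitz and $B$ maximal monotone, without assuming that it has a solution. Let $v$ be the element of least norm in the closure of the range of $A+B$, and let $Z=(A+B)^{-1}(v)$. For a solvable inclusion, $Z$ is the solution set. (1) We construct a single-loop method from three coupled steps of Tseng type. It uses a contraction $f$ with a known constant, but neither $v$ nor the Lipschitz constant of $A$. (2) Its residuals always converge strongly to $v$. If $Z\ne\emptyset$, they do so at the rate $o(1/n)$, and the iterates converge strongly to the point $p=P_Zf(p)$. If $Z=\emptyset$, the norms of the iterates tend to infinity. (3) In infinite dimensions, no deterministic method guarantees a faster rate for approximating $v$. (4) We apply the result to constrained image restoration with inconsistent data.

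**Keywords:** Tseng's method; viscosity approximation; monotone inclusion problem; inconsistent problem; strong convergence

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone and Lipschitz continuous, and let $B:H\to2^H$ be maximal monotone. We study the problem

$$\text{find }x\in H\text{ such that }0\in Tx,\qquad T=A+B. \tag{1}$$

Write $J^B_\lambda=(I+\lambda B)^{-1}$. Tseng [1] showed that a correction to the forward-backward step gives weak convergence even when $A$ is not cocoercive. Gibali and Thong [2] obtained strongly convergent versions, one of which uses the viscosity technique of Moudafi [3]. Kaewyong and Sitthithakerngkiet [4] added inertia and studied

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(y_n-\lambda_n(Ay_n-Aw_n)\big).\end{cases}\tag{2}$$

Here $f=\nabla h$ is a contraction, $\lambda_n$ is self-adaptive, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Their main theorem states that if $\Omega=T^{-1}(0)$ is nonempty, then $x_n\to p=P_\Omega f(p)$. It gives no rate.

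Fast rates for the residual $\operatorname{dist}(0,Tx_n)$ are now known for solvable problems. Yoon and Ryu [5] obtained $O(1/n)$ by anchoring the extragradient method, and Cai, Oikonomou and Zheng [6] extended this to $B\neq0$. Anchored methods can combine this rate with strong convergence [7,8]; see [9] for a recent unified residual analysis. The momentum methods of [10,11] have residual $o(1/n)$ and weakly convergent iterates.

Solvability is often hard to check, and noise in a constraint can destroy it. A natural replacement for (1) is to minimize the residual. Put

$$v=P_{\overline{\operatorname{ran}}\,T}(0),\qquad Z=T^{-1}(v). \tag{3}$$

Then $Z$ is the set of minimizers of $\operatorname{dist}(0,Tx)$, and $Z=\Omega$ whenever $\Omega\ne\emptyset$. Method (2) need not find a point of $Z$. For example, if $A$ is a nonzero constant, $B=0$, $f=0$ and $\theta_n=0$, then $Z=H$ but $\|x_n\|\to\infty$.

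Earlier work on inconsistent problems rests on nonexpansive mappings. Pazy [12] and Baillon, Bruck and Reich [13] recovered the minimal displacement vector from divergent iterates. Bauschke, Hare and Moursi [14] introduced generalized solutions for sums of monotone operators, and Moursi [15] studied them for the forward-backward method with cocoercive $A$. For subdifferentials, under additional hypotheses, Bauschke and Moursi [16] proved weak convergence of the Douglas–Rachford shadow sequence.

The closest quantitative work is that of Park and Ryu [17]. They treat $T=I-N$ with $N$ nonexpansive. When $Z\ne\emptyset$, their normalized iterates approximate $v$ at the optimal order $1/n$, and the residuals of Halpern's iteration do so up to a logarithmic factor. The iterates themselves diverge when $v\neq0$.

In this paper we remove the existence assumption from the theorem of [4] by changing the iteration. The new method converges strongly exactly when $Z\neq\emptyset$. Its limit is then $p=P_Zf(p)$, which is the limit in [4] for solvable problems. The residuals at these same convergent iterates approach $v$ at the rate $o(1/n)$. No cocoercivity, linearity or potential structure is required. For solvable problems, the method therefore combines the strong convergence of [4,7,8] with the rate of [10,11].

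An iteration of the new method costs three times as much as one of (2). The viscosity weights are prescribed, and a contraction constant of $f$ must be known.

The basic step and its residual inequality come from anchored extragradient methods [5,6]. Treating such a step as an inexact proximal step is an idea of [7]. Moving anchors appear in [18], and comparison with a trajectory drifting in the direction $-v$ appears in [12,17]. The new ingredient is a coupling in which one sequence escapes to infinity and cancels the drift of the other two, together with its analysis.

Section 2 collects the standard facts that we need. Section 3 contains the algorithm, the main theorem and the lower bounds. Section 4 treats convex minimization and image restoration.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. It satisfies

$$\langle x-P_Cx,\;y-P_Cx\rangle\le0\qquad(x\in H,\ y\in C). \tag{4}$$

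**Lemma 1** ([19]). *Let $A:H\to H$ be monotone and Lipschitz continuous, and let $B$ be maximal monotone. Then $T=A+B$ is maximal monotone. The closure of its range is convex, and each set $T^{-1}(u)$ is closed and convex. If $u_n\in Tx_n$, $x_n\rightharpoonup x$ and $u_n\to u$, then $u\in Tx$.*

Thus (3) is well defined, and (4) gives

$$\langle u-v,v\rangle\ge0\qquad(u\in\operatorname{ran}T). \tag{5}$$

**Lemma 2** ([20]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n+\gamma_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$, $\limsup b_n\le0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $a_n\to0$.*

Bold letters denote elements of $H^3$, which carries the product inner product. The operators $A$, $T$ and $J^B_\lambda$ act on $H^3$ componentwise.

## 3. Results

**Assumption 1.**

*A1. $A:H\to H$ is monotone and $L$-Lipschitz continuous for some $L>0$, and $B$ is maximal monotone.*

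*A2. $f:H\to H$ is $\sigma$-Lipschitz continuous for a given $\sigma\in[0,1)$.*

Put $a=40/(1-\sigma)$ and define $S:H^3\to H^3$ by

$$S(x,y,z)=\big(12(x-y)-4(y-z),\ \ a(y-f(y))-4(y-z),\ \ -3(y-z)\big).$$

---

**Algorithm 1** An iterative algorithm for possibly inconsistent inclusions

**Initialization:** Choose $\lambda_0>0$, $\mu\in(0,1)$ and $x_0\in H$. Set
$$x_1=J^B_{\lambda_0}x_0,\qquad u_1=Ax_1+(x_0-x_1)/\lambda_0,\qquad t_1=a\lambda_0,$$
and let $\mathbf x_1=(x_1,x_1,x_1)$ and $\mathbf u_1=(u_1,u_1,u_1)$.

**Iterative Step:** For $n\ge1$, start with $\lambda_n=\lambda_{n-1}$.

**Step 1.** Compute
$$\mathbf q_n=\mathbf x_n-\frac{\lambda_n}{t_n}S\mathbf x_n,\qquad \mathbf w_n=\mathbf q_n-\lambda_n\mathbf u_n,\qquad \mathbf x_{n+1}=J^B_{\lambda_n}(\mathbf q_n-\lambda_nA\mathbf w_n).$$

**Step 2.** If the inequality
$$\lambda_n\|A\mathbf x_{n+1}-A\mathbf w_n\|\le\mu\|\mathbf x_{n+1}-\mathbf w_n\| \tag{6}$$
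fails, halve $\lambda_n$ and return to Step 1.

**Step 3.** Set
$$\mathbf u_{n+1}=\frac{\mathbf q_n-\mathbf x_{n+1}}{\lambda_n}+A\mathbf x_{n+1}-A\mathbf w_n,\qquad t_{n+1}=t_n+\lambda_n.$$

**Output:** Writing $\mathbf x_n=(x_n,y_n,z_n)$ and $\mathbf u_n=(u_n,u_n',u_n'')$, return $x_n$, $u_n$ and $v_n=4(y_n-z_n)/t_n$.

---

**Remark 1.** The second component of $\mathbf q_n$ is $\alpha_nf(y_n)+(1-\alpha_n)y_n+\lambda_nv_n$, where $\alpha_n=a\lambda_n/t_n$. So $y_n$ follows a viscosity method for $T-v_n$. The sequence $z_n$ supplies the estimate $v_n$ of $v$, and $x_n$ is anchored at $y_n$. Whenever $n\geq2$ and $\lambda_n=\lambda_{n-1}$,
$$\mathbf w_n=\big[\mathbf x_n-\lambda_n(A\mathbf x_n-A\mathbf w_{n-1})\big]+(\mathbf q_n-\mathbf q_{n-1}).$$
This is Tseng's correction followed by an inertial term with coefficient one.

Assumption 1 is in force in the next four lemmas. We write $\beta_n=\lambda_n/t_n$ and $\lambda=\min\{\lambda_0,\mu/(2L)\}$.

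**Lemma 3.** *For all $n$, we have $\mathbf u_n\in T\mathbf x_n$, $\lambda_n\ge\lambda$ and $t_n\ge\lambda n$. At most $\log_2(\lambda_0/\lambda)$ halvings occur in the whole run. The sequence $\{\beta_n\}$ is nonincreasing, $\beta_n\le1/(n+39)$, and $\sum\beta_n=\infty$.*

**Proof.** The inclusion follows from the definition of the resolvent. Inequality (6) holds whenever $\lambda_n\le\mu/L$, which gives the claims about $\lambda_n$ and the halvings. Since $\{\lambda_n\}$ is nonincreasing,
$$(a+n-1)\lambda_n\le t_n\le(a+n-1)\lambda_0.$$
The remaining claims follow because $a\ge40$. □

Put $\mathbf v=(v,v,v)$ and $\mathbf e=(0,0,v/4)$.

**Lemma 4.** *The operator $S$ is Lipschitz continuous with a constant depending only on $\sigma$. For all $\mathbf x,\mathbf x'\in H^3$ and $t\in\mathbb R$,*

$$\langle S\mathbf x-S\mathbf x',\mathbf x-\mathbf x'\rangle\ge2\|\mathbf x-\mathbf x'\|^2, \tag{7}$$

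$$S(\mathbf x-t\mathbf e)=S\mathbf x-t(\mathbf v-\mathbf e). \tag{8}$$

**Proof.** The Lipschitz property and (8) follow from the definition of $S$. Write $\mathbf x-\mathbf x'=(x,y,z)$. Since $a(I-f)$ is $40$-strongly monotone, the left side of (7) is at least
$$12\|x\|^2+36\|y\|^2+3\|z\|^2-16\langle x,y\rangle+4\langle x,z\rangle+\langle y,z\rangle.$$
The absolute values of the three mixed terms are at most $2\|x\|^2+32\|y\|^2$, $8\|x\|^2+\frac12\|z\|^2$ and $\frac12\|y\|^2+\frac12\|z\|^2$, respectively. This proves (7). □

Identity (8) lets us work in a moving frame. Fix any $c\in\operatorname{dom}T$ and $c^*\in Tc$, and put
$$\delta=\|c^*-v\|,\qquad\mathbf c=(c,c,c),\qquad\mathbf s=S\mathbf c=\big(0,\,a(c-f(c)),\,0\big).$$
Define the vectors
$$\boldsymbol\zeta_n=\mathbf x_n+t_n\mathbf e-\mathbf c,\qquad \mathbf g_n=\mathbf u_n-\mathbf v,\qquad \mathbf h_n=S(\mathbf c+\boldsymbol\zeta_n),\qquad \boldsymbol\rho_n=t_n\mathbf g_n+\mathbf h_n,$$
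and the numbers
$$X_n=\|\boldsymbol\zeta_n\|,\qquad Y_n=\|\boldsymbol\rho_n\|^2+2t_n^2\langle\mathbf g_n,\mathbf e\rangle,\qquad \Gamma_n=t_n^2\,\delta(\delta+\|v\|).$$

**Lemma 5.** *For every $n$,*

$$0\le t_n^2\langle\mathbf g_n,\mathbf e\rangle\le\langle t_n\mathbf g_n,\boldsymbol\zeta_n\rangle+2\sqrt{\Gamma_n}\,X_n+\Gamma_n. \tag{9}$$

**Proof.** The first inequality is (5), applied to $u_n''$. Since $\mathbf x_n-\mathbf c=\boldsymbol\zeta_n-t_n\mathbf e$, monotonicity of $T$ gives
$$\langle\mathbf g_n,\boldsymbol\zeta_n-t_n\mathbf e\rangle\ge\langle(c^*,c^*,c^*)-\mathbf v,\ \boldsymbol\zeta_n-t_n\mathbf e\rangle\ge-\sqrt3\,\delta\big(X_n+t_n\|v\|/4\big).$$
Multiply by $t_n$, and use $t_n\delta\le\sqrt{\Gamma_n}$ and $t_n^2\delta\|v\|\le\Gamma_n$. □

In particular, $Y_n\ge\|\boldsymbol\rho_n\|^2$. Set
$$\kappa=\frac{1-\mu^2}2,\qquad r_n=\frac{\|\mathbf x_{n+1}-\mathbf w_n\|}{\beta_n},\qquad\Delta_n=\|\mathbf s\|^2+\Gamma_n,\qquad N_n=(Y_n+X_n^2+\Delta_n)^{1/2}.$$
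In the next lemma and theorem, $C$ denotes a constant that depends only on $\sigma$ and $\mu$. Its value may change between occurrences.

**Lemma 6.** *For every $n$, we have $r_n+t_n\|\mathbf g_n\|\le CN_n$ and $\|\boldsymbol\zeta_{n+1}-\boldsymbol\zeta_n\|\le C\beta_nN_n$. Moreover,*

$$Y_{n+1}\le(1-2\beta_n)Y_n-\kappa r_n^2+2\langle\mathbf s,\boldsymbol\zeta_{n+1}-\boldsymbol\zeta_n\rangle+C\beta_n(N_nX_n+\Gamma_n)+C\beta_n^2N_n^2, \tag{10}$$

$$X_{n+1}^2\le(1-2\beta_n)X_n^2-2\beta_n\langle\mathbf s,\boldsymbol\zeta_n\rangle+\beta_nr_n^2+8\beta_n\Gamma_n+C\beta_n^2N_n^2. \tag{11}$$

**Proof.** We omit the index $n$ from $\beta$, $t$, $r$ and $N$. Put
$$\mathbf d=t\Big(\frac{\mathbf q_n-\mathbf x_{n+1}}{\lambda_n}-\mathbf v\Big)+\mathbf h_n,\qquad \boldsymbol\rho'=t\mathbf g_{n+1}+\mathbf h_n,\qquad \mathbf k=\frac{\mathbf h_n-\mathbf h_{n+1}}\beta.$$

**Step 1. Basic relations.** By (8), $S\mathbf x_n=\mathbf h_n-t(\mathbf v-\mathbf e)$. Substituting this in the definition of $\mathbf q_n$ gives

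$$\mathbf x_{n+1}-\mathbf x_n=-\beta(\mathbf d+t\mathbf e),\qquad\boldsymbol\zeta_{n+1}-\boldsymbol\zeta_n=-\beta\mathbf d. \tag{12}$$

Hence Lemma 4 yields

$$\langle\mathbf k,\mathbf d\rangle\ge2\|\mathbf d\|^2,\qquad\|\mathbf k\|\le C\|\mathbf d\|. \tag{13}$$

Also, $\boldsymbol\rho_n-\mathbf d=(\mathbf x_{n+1}-\mathbf w_n)/\beta$ and $\boldsymbol\rho'-\mathbf d=t(A\mathbf x_{n+1}-A\mathbf w_n)$. By (6),
$$\|\boldsymbol\rho_n-\mathbf d\|=r,\qquad\|\boldsymbol\rho'-\mathbf d\|\le\mu r.$$

Since $\boldsymbol\rho'-\boldsymbol\rho_n=t(\mathbf u_{n+1}-\mathbf u_n)$, monotonicity of $T$ and (12) imply $\langle\boldsymbol\rho'-\boldsymbol\rho_n,\mathbf d+t\mathbf e\rangle\le0$. Insert these three facts into the identity
$$\|\boldsymbol\rho'\|^2-\|\boldsymbol\rho_n\|^2=\|\boldsymbol\rho'-\mathbf d\|^2-\|\boldsymbol\rho_n-\mathbf d\|^2+2\langle\boldsymbol\rho'-\boldsymbol\rho_n,\mathbf d\rangle.$$
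We obtain

$$\|\boldsymbol\rho'\|^2+2t^2\langle\mathbf g_{n+1},\mathbf e\rangle\le Y_n-2\kappa r^2. \tag{14}$$

The left side is nonnegative by (9), so $r\le CN$. We also have $\|\boldsymbol\rho_n\|\le N$ and $\|\mathbf h_n-\mathbf s\|\le CX_n$. Therefore each of $\mathbf h_n$, $t\mathbf g_n$, $\mathbf d$, $\boldsymbol\rho'$ and $\mathbf k$ has norm at most $CN$. This proves the first two assertions.

**Step 2. Proof of (10).** Since $t_{n+1}=(1+\beta)t$,
$$\boldsymbol\rho_{n+1}=(1+\beta)\boldsymbol\rho'-\beta(\mathbf h_n+\mathbf k).$$
Expand the square, apply (14), and then replace $\boldsymbol\rho'$ by $\mathbf d$ in the inner product:

$$\begin{aligned}Y_{n+1}&\le(1+\beta)^2(Y_n-2\kappa r^2)-2\beta(1+\beta)\langle\boldsymbol\rho',\mathbf h_n+\mathbf k\rangle+\beta^2\|\mathbf h_n+\mathbf k\|^2\\ &\le(1+2\beta)Y_n-2\kappa r^2-2\beta\langle\mathbf d,\mathbf h_n+\mathbf k\rangle+C\beta rN+C\beta^2N^2.\end{aligned}\tag{15}$$

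By (12),
$$-2\beta\langle\mathbf d,\mathbf h_n\rangle\le2\langle\mathbf s,\boldsymbol\zeta_{n+1}-\boldsymbol\zeta_n\rangle+C\beta NX_n.$$
The upper bound in (9) gives $\|\boldsymbol\rho_n\|^2\ge Y_n-C(NX_n+\Gamma_n)$. Combining this with (13) and $\|\mathbf d\|^2\ge\|\boldsymbol\rho_n\|^2-2rN$, we get
$$-2\beta\langle\mathbf d,\mathbf k\rangle\le-4\beta Y_n+C\beta(NX_n+\Gamma_n)+C\beta rN.$$
Substitute both estimates in (15), and use $C\beta rN\le\kappa r^2+C\beta^2N^2$. This gives (10).

**Step 3. Proof of (11).** By (12), $X_{n+1}^2\le X_n^2-2\beta\langle\mathbf d,\boldsymbol\zeta_{n+1}\rangle$. Apply (9) at $n+1$ and divide by $1+\beta$. Since $\Gamma_{n+1}=(1+\beta)^2\Gamma_n$, this gives
$$\langle t\mathbf g_{n+1},\boldsymbol\zeta_{n+1}\rangle\ge-2\sqrt{\Gamma_n}\,X_{n+1}-2\Gamma_n.$$
Now write $\mathbf d=t\mathbf g_{n+1}+\mathbf h_n+(\mathbf d-\boldsymbol\rho')$ and use $\|\boldsymbol\zeta_{n+1}-\boldsymbol\zeta_n\|\le C\beta N$. We find
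$$\langle\mathbf d,\boldsymbol\zeta_{n+1}\rangle\ge\langle\mathbf h_n,\boldsymbol\zeta_n\rangle-(r+2\sqrt{\Gamma_n})X_n-2\Gamma_n-C\beta N^2.$$
By (7), $\langle\mathbf h_n,\boldsymbol\zeta_n\rangle\ge\langle\mathbf s,\boldsymbol\zeta_n\rangle+2X_n^2$. Inequality (11) now follows from $2rX_n\le r^2+X_n^2$ and $4\sqrt{\Gamma_n}X_n\le4\Gamma_n+X_n^2$. □

**Theorem 1.** *Let Assumption 1 hold, let $v$ and $Z$ be given by (3), and let $x_n$, $u_n\in Tx_n$ and $v_n$ be generated by Algorithm 1. Put $D_0=\|f(x_1)-x_1\|+\lambda_0\|u_1\|$.*

*(i) Both $u_n$ and $v_n$ converge strongly to $v$. There is a constant $C=C(\sigma,\mu)$ such that, for all $n\geq1$ and all $(c,c^*)$ with $c^*\in Tc$,*

$$\|u_n-v\|+\|v_n-v\|\le C\left(\frac{\|x_1-c\|+D_0}{\lambda n}+\sqrt{\delta(\delta+\|v\|)}\right),\qquad\delta=\|c^*-v\|. \tag{16}$$

*In particular, if $Z\ne\emptyset$, the left side is at most $C(\operatorname{dist}(x_1,Z)+D_0)/(\lambda n)$.*

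*(ii) If $Z=\emptyset$, then $\|x_n\|\to\infty$.*

*(iii) If $Z\neq\emptyset$, then $x_n$ converges strongly to the unique point $p=P_Zf(p)$, and*
$$\|u_n-v\|=o(1/n),\qquad\|v_n-v\|=o(1/n).$$

**Proof. Step 1. A uniform bound.** In (10), the term containing $\mathbf s$ is at most $C\beta_nN_n\|\mathbf s\|$. By Young's inequality,
$$CN_n(X_n+\|\mathbf s\|)\le N_n^2+C(X_n^2+\|\mathbf s\|^2).$$
Hence there is $C_1=C_1(\sigma,\mu)\ge1$ such that
$$Y_{n+1}\le(1-\beta_n)Y_n-\kappa r_n^2+C_1\beta_n(X_n^2+\Delta_n)+C\beta_n^2N_n^2.$$
Similarly, (11) gives
$$X_{n+1}^2\le(1-\beta_n)X_n^2+\beta_nr_n^2+8\beta_n\Delta_n+C\beta_n^2N_n^2.$$
Put $W_n=Y_n+2C_1X_n^2$. Then $N_n^2\le W_n+\Delta_n$, and the last two inequalities give

$$W_{n+1}\le\big(1-\tfrac12\beta_n+C\beta_n^2\big)W_n-(\kappa-2C_1\beta_n)r_n^2+C\beta_n\Delta_n. \tag{17}$$

Since $\beta_n\le1/n$, there is $n_0=n_0(\sigma,\mu)$ such that

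$$W_{n+1}\le\big(1-\tfrac14\beta_n\big)W_n-\tfrac12\kappa r_n^2+C\beta_n\Delta_n\qquad(n\ge n_0). \tag{18}$$

For $n<n_0$, (17) and $r_n\le CN_n$ give $W_{n+1}\le C(W_n+\Delta_n)$. The sequence $\{\Delta_n\}$ is nondecreasing, so induction in (18) gives $W_n\le\max\{W_{n_0},C\Delta_n\}$ for $n\ge n_0$. Altogether,

$$N_n^2\le C(W_1+\|\mathbf s\|^2+\Gamma_n)\qquad(n\ge1). \tag{19}$$

**Step 2. Proof of (i) and (ii).** We have $\|v\|\le\|u_1\|$, $t_1=a\lambda_0$ and $\|c-f(c)\|\le\|x_1-f(x_1)\|+2\|x_1-c\|$. Hence
$$W_1+\|\mathbf s\|^2\le C(\|x_1-c\|+D_0)^2.$$
The vector $t_n(v_n-v)/4=y_n-(z_n+t_nv/4)$ is the difference of the last two components of $\boldsymbol\zeta_n$. Together with Lemma 6, this shows
$$\|\mathbf u_n-\mathbf v\|+\|v_n-v\|\le CN_n/t_n.$$
Now (19) and $t_n\ge\lambda n$ prove (16), even with $\|\mathbf u_n-\mathbf v\|$ in place of $\|u_n-v\|$.

Since $v\in\overline{\operatorname{ran}}\,T$, the number $\delta$ can be made arbitrarily small. Letting first $n\to\infty$ and then $\delta\to0$, we obtain $\mathbf u_n\to\mathbf v$ and $v_n\to v$. If $Z\neq\emptyset$, the choice $c=P_Zx_1$, $c^*=v$ gives the last assertion of (i).

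By Lemma 1, every weak sequential cluster point of $\{x_n\}$ or $\{y_n\}$ lies in $Z$. So if $Z=\emptyset$, then $\{x_n\}$ has no bounded subsequence. This proves (ii).

**Step 3. Strong convergence.** Let $Z\ne\emptyset$. The contraction $P_Zf$ has a unique fixed point $p$. From now on take $c=p$ and $c^*=v$. Then $\Gamma_n=0$, and $\{N_n\}$ is bounded by (19).

Multiply (18) by $\beta_n$ and use $\beta_{n+1}\le\beta_n$:
$$\tfrac12\kappa\beta_nr_n^2\le\beta_nW_n-\beta_{n+1}W_{n+1}+C\beta_n^2\|\mathbf s\|^2\qquad(n\ge n_0).$$
Since $\sum\beta_n^2<\infty$, it follows that $\sum\beta_nr_n^2<\infty$.

The sequence $\{y_n\}$ is bounded, because $\|y_n-p\|\le X_n$, and its weak cluster points lie in $Z$. By (4),
$$\limsup_{n\to\infty}\big(-\langle\mathbf s,\boldsymbol\zeta_n\rangle\big)=a\limsup_{n\to\infty}\langle f(p)-p,\ y_n-p\rangle\le0.$$
Apply Lemma 2 to (11), with $\tau_n=2\beta_n$ and $\gamma_n=\beta_nr_n^2+C\beta_n^2N_n^2$. We obtain $X_n\to0$, that is,

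$$x_n\to p,\qquad y_n\to p,\qquad z_n+t_nv/4\to p. \tag{20}$$

In particular, $t_n(v_n-v)\to0$.

**Step 4. The rate of the residual.** Put $V_n=Y_n-2\langle\mathbf s,\boldsymbol\zeta_n\rangle$. By (10),
$$V_{n+1}\le(1-2\beta_n)V_n+\beta_n\big(4\|\mathbf s\|X_n+CN_nX_n+C\beta_nN_n^2\big).$$
The last bracket tends to zero. Lemma 2, applied to $\max\{V_n,0\}$, shows that $\limsup V_n\le0$. Since $Y_n\ge0$ and $Y_n-V_n\to0$, we have $Y_n\to0$, and so $\boldsymbol\rho_n\to0$. Also $\mathbf h_n\to\mathbf s$. Therefore
$$t_n(\mathbf u_n-\mathbf v)=\boldsymbol\rho_n-\mathbf h_n\to\big(0,\ a(f(p)-p),\ 0\big).$$
The first component gives $t_n(u_n-v)\to0$. Since $t_n\ge\lambda n$, the proof is complete. □

**Corollary 1.** *If Assumption 1 holds and $\Omega\neq\emptyset$, then Algorithm 1 satisfies $x_n\to p=P_\Omega f(p)$ and $\operatorname{dist}(0,Tx_n)=o(1/n)$.*

**Remark 2.** Let $N:H\to H$ be nonexpansive, and take $A=I-N$ and $B=0$. If the minimal displacement vector $v$ is attained, then $x_n$ converges strongly to a fixed point of $v+N$, and $\|x_n-Nx_n-v\|=o(1/n)$. Thus, in the setting of [17], the iterates converge and the residual bound has no logarithmic factor.

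We next show that these rates for approximating $v$ are optimal. Let $B=0$ and $f=0$. A *deterministic method* evaluates $A$ at points that depend only on the earlier answers, and returns an estimate $\hat v_n$ after $n$ evaluations. Apart from the initialization and finitely many halvings, Algorithm 1 makes six evaluations per iteration.

The worst-case order $1/n$ is due to Park and Ryu [17]. The following direct sum of the usual shift examples also gives a lower bound along a single run.

**Proposition 1.** *Let $H$ be infinite-dimensional, let $1\le n_1<n_2<\cdots$ be integers, and let $R_k\ge0$ satisfy $\sum R_k^2\le1$. For every deterministic method there is an affine, monotone, $2$-Lipschitz operator $A$ with $\|A0\|\le1$, $Z\neq\emptyset$ and $\operatorname{dist}(0,Z)\le1$ such that*
$$\|\hat v_{n_k}-v\|\ge\frac{R_k}{2n_k}\qquad\text{for all }k.$$

**Proof.** Write $H$ as an orthogonal sum of infinite-dimensional subspaces $H_k$. Fix $k$, and put $m=n_k$ and $\gamma=R_k/\sqrt m$. Given orthonormal $e_1,\dots,e_m\in H_k$ and a sign $\epsilon$, define on $H_k$
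$$A_kx=x-\sum_{j<m}\langle x,e_j\rangle e_{j+1}-\epsilon\langle x,e_m\rangle e_1-\gamma e_1.$$
This is the identity minus a nonexpansive mapping, so it is monotone and $2$-Lipschitz.

If $\epsilon=-1$, then $A_k$ vanishes at $\frac\gamma2\sum e_j$. If $\epsilon=1$, then $\langle A_kx,\sum e_j\rangle=-\gamma$ for every $x$. In that case the value of least norm is $-\frac\gamma m\sum e_j$. It has norm $R_k/m$ and is attained at $\gamma\sum(1-j/m)e_j$. In both cases the minimizing point has norm at most $R_k$.

Consequently $A=\bigoplus A_k$ satisfies $\|A0\|\le1$, $Z\ne\emptyset$ and $\operatorname{dist}(0,Z)\le1$ for all choices of vectors and signs. Its vector $v$ is the sum of the least-norm values of the blocks.

We make the choices while the method runs. After the $i$th query, in each block with $i\le n_k$, choose $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all queries made so far. The answer in that block then involves only $e_1,\dots,e_i$ and does not depend on its sign. After $\hat v_{n_k}$ has been returned, choose the sign in block $k$. The two candidates for the $H_k$-component of $v$ are $R_k/n_k$ apart, so one sign gives the claimed error. □

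The choice $R_1=1$ shows that the order $1/n$ in Theorem 1(i) is optimal. Given positive numbers $\varepsilon_n\to0$, take $R_k=2^{-k}$ and choose $n_k$ with $\varepsilon_{n_k}\le R_k/2$. Then $\|\hat v_n-v\|\ge\varepsilon_n/n$ infinitely often. Hence $o(1/n)$ in Theorem 1(iii) cannot be replaced by any prescribed faster rate.

By (20), the auxiliary sequence $z_n$ escapes at linear speed when $v\ne0$ and $Z\ne\emptyset$. This cannot be avoided in general.

**Proposition 2.** *Let $H=\mathbb R$, $B=0$ and $f=0$. Consider the nondecreasing $1$-Lipschitz functions $A$ with $|A(0)|\le1$ and $Z\ne\emptyset$, and fix a deterministic method.*

*(i) If its iterates converge to $p=P_Z(0)$ for every such $A$, then its queries for $A\equiv1$ are unbounded.*

*(ii) If $|\hat v_n-v|\le M(1+|p|)/n$ for every such $A$, then for $A\equiv1$ one of its first $n$ queries has modulus at least $n/M-3$.*

**Proof.** For $A\equiv1$ we have $v=1$ and $p=0$. For $R\ge0$, the function $A_R(x)=\min\{1,x+R+1\}$ equals $1$ on $[-R,R]$, but has $v=0$ and $p=-R-1$. If all queries for $A\equiv1$ lie in $[-R,R]$, the two runs coincide although their limits must differ. This proves (i). If the first $n$ queries lie there, both runs return the same $\hat v_n$. Then $1\le M/n+M(R+2)/n$, which proves (ii). □

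## 4. Applications

Let $F:\mathbb R^d\to\mathbb R$ be convex with a Lipschitz gradient. Let $G$ be a proper polyhedral convex function with bounded domain, and put $\Phi=F+G$. For $K\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$, consider

$$\min\{\Phi(\xi):K\xi=b\}. \tag{21}$$

In image restoration, $K$ is a blur matrix and $b$ is the observed image. A typical $G$ is the $\ell_1$-norm plus the indicator function of the pixel range $[0,1]^d$. Noise can move $b$ outside $K(\operatorname{dom}G)$, and then (21) is infeasible. The nearest feasible problem is

$$\min\{\Phi(\xi):K\xi=\hat b\},\qquad\hat b=P_{K(\operatorname{dom}G)}(b). \tag{22}$$

On $H=\mathbb R^d\times\mathbb R^m$, define

$$A(\xi,\eta)=\big(\nabla F(\xi)+K^T\eta,\ b-K\xi\big),\qquad B(\xi,\eta)=\partial G(\xi)\times\{0\}. \tag{23}$$

These operators satisfy A1 and do not involve $\hat b$. If $K\ne0$, then $A$ is not cocoercive.

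**Theorem 2.** *Let $F$, $G$ and $K$ be as above, let $b$ be arbitrary, and let $f$ satisfy A2. Let $x_n=(\xi_n,\eta_n)$ be generated by Algorithm 1 for (23). Then $\xi_n$ converges to a solution $\xi^*$ of (22), $\eta_n$ converges to an associated Lagrange multiplier, and*
$$\|K\xi_n-\hat b\|=o(1/n),\qquad|\Phi(\xi_n)-\Phi(\xi^*)|=o(1/n).$$

**Proof.** Problem (22) has a solution because $\operatorname{dom}G$ is compact. It has a Lagrange multiplier by the polyhedral sum rule for subdifferentials [21, Theorem 23.8]. Thus $(0,b-\hat b)\in\operatorname{ran}T$.

The second component of any element of $\operatorname{ran}T$ has the form $b-K\xi$ with $\xi\in\operatorname{dom}G$, so its norm is at least $\|b-\hat b\|$. Hence $v=(0,b-\hat b)$, and $Z$ is the nonempty set of solution–multiplier pairs of (22).

By Theorem 1, $x_n\to(\xi^*,\eta^*)\in Z$. Write $u_n=(\omega_n,b-K\xi_n)$. The same theorem shows that $\omega_n$ and $K\xi_n-\hat b$ are $o(1/n)$. Since $-K^T\eta^*\in\partial\Phi(\xi^*)$ and $\omega_n-K^T\eta_n\in\partial\Phi(\xi_n)$,
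$$-\langle\eta^*,K\xi_n-\hat b\rangle\le\Phi(\xi_n)-\Phi(\xi^*)\le\langle\omega_n,\xi_n-\xi^*\rangle-\langle\eta_n,K\xi_n-\hat b\rangle.$$
Both bounds are $o(1/n)$. □

## 5. Conclusions

Coupling three steps of Tseng type extends the strong convergence theorem of [4] to inclusions that may have no solution. For monotone Lipschitz $A$, maximal monotone $B$ and a contraction with a known constant, the method converges strongly exactly when the least residual is attained. In that case it selects the viscosity point among the least-residual solutions, and its residuals approach the least residual vector at the rate $o(1/n)$. In infinite dimensions, this rate is optimal among deterministic methods. No rate is claimed for $\|x_n-p\|$.
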